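\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\Sact}{\mathsf S}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\newcommand{\Wl}{\underline W}
\newcommand{\Wu}{\overline W}
\newcommand{\Yu}{\overline Y}
\title{Reputation with a Concealed Control Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
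In the model of Lashkery and Lukyanov (2026), an adviser withholds a project so that the next worker will lack the know-how that leads to a test of her advice. We ask whether an organization can obtain the test by sometimes giving the project to an inexperienced worker. The organization can commit, makes no payments, and chooses the worker only when experience would change implementation. We solve for the best assignment scheme among those under which workers keep learning. Under the conditions of the original equilibrium, it eliminates interruptions. When no announced assignment can induce the test, an optimal scheme is a record rule: a lottery, drawn after the project is released, is held only when an index of the adviser's reputation sets a new record. If outside assessments are also rare, this rule maximizes both surplus and discounted information while leaving the adviser's payoff unchanged. The original example meets all these conditions.
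\end{abstract}
\medskip
\noindent\textit{Keywords:} reputation; career concerns; random assignment; dynamic mechanism design; organizational learning.

\section{Introduction}\label{sec:intro}

A firm's technical adviser has just been proved right. She warned that the ordinary design would not be enough, a team tried it anyway, and it failed. The next team took part in that work and can now use the ordinary design cheaply. If she hands it another project, it will test her warning again. She would rather keep the standing she has won, so she lets the opportunity pass. The team after that has never seen the ordinary design in use and follows her next warning without testing it. \citet{LL2026} construct an equilibrium with exactly this sequence of events. We call it the \emph{benchmark}.

What can the firm do? It cannot make the adviser release a project, and it may be unable to pay her for being evaluated. But it decides who works on what. Besides the \emph{successor}, who has learned from the previous team, it can call on a \emph{newcomer}, who has not. It can also choose between them by lot after the adviser has committed herself. The newcomers then form a control group in the literal sense, selected at random and never exposed to the training. This paper asks when such a control group should be used and how large it should be.

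Setting aside a trained worker looks like a poor way to obtain more evidence, since only the trained worker would run the test. The reason it can help is that the adviser loses something by staying silent. She strictly prefers a newcomer to an interruption, and an interruption to a successor. She will therefore accept some chance of facing the successor. How large a chance depends on what happens afterwards. Every later lottery makes a test today less attractive to her, so the firm has to trade present tests against future ones.

We assume that the firm can commit, that it intervenes only when the two workers would act differently, and that successors continue to learn. Learning is strictly optimal for them in every scheme we construct. Under the conditions that support the benchmark, we obtain three results.

First, we characterize the optimal schemes. None of them allows an interruption. The solution is especially simple when no announced assignment can induce the test, which we verify in the benchmark's numerical example. Each reputation then has an index. The firm holds a lottery when the index sets a new record, and assigns the newcomer otherwise. Past events determine whether a lottery is held, but its odds depend only on current reputation. If outside assessments of the adviser are rare, as in the example, the same rule maximizes project surplus and discounted information, and it gives the adviser exactly her benchmark payoff.

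Second, we identify the reputations at which she is tested. Suppose that assessments are sufficiently rare and that the posterior variance of a test rises with reputation over the relevant range. Once the firm has given a newcomer any chance at some reputation, it never again assigns a successor at a higher one, up to an error proportional to the frequency of assessments. Without assessments, the record rule holds a lottery precisely when reputation is lower than at every earlier assignment decision, and we give its odds explicitly.

Third, every optimal scheme produces at least as many tests as the benchmark by every date, on every sample path of a suitable coupling.

\subsection{Related literature}

The environment, the benchmark, and the numerical example are due to \citet{LL2026}. They show that mechanically preserving knowledge removes the interruption in their example. They point out that this exercise is not a policy compatible with private learning decisions, and that their model contains no randomized untreated group. We add such a group and optimize over its use. Their cutoff $\widehat x$, which describes the adviser's response to uncertainty about the worker, gives a bound on our optimal lottery. Aversion to evaluation arising from career risk goes back to \citet{HolmstromRicart1986}; \citet{LukyanovVlasova2026} show that it can make cheaper implementation reduce the supply of advice.

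The closest dynamic analysis is \citet{McClellan2022}. His principal makes no transfers and faces an experimenter who may quit, and the optimal approval threshold depends on the running minimum of beliefs. More generally, it is well known that an agent's terms ratchet when her outside option binds \citep{HarrisHolmstrom1982,ThomasWorrall1988}. Our Proposition~\ref{prop:general} applies this idea through the recursive multipliers of \citet{MarcetMarimon2019}. The contribution lies in the form the solution takes here. When concealment is indispensable, every test the organization obtains comes at a date on which the constraint binds and the multiplier jumps. The running record thus decides whether to experiment at all.

Hiding an unwelcome action inside an acceptable lottery is familiar from persuasion \citep{KamenicaGentzkow2011} and from incentivized exploration \citep{KremerEtAl2014,CheHorner2018,LiSlivkins2022}. The agents in those models act once, whereas our adviser weighs each lottery against all later ones. \citet{BlackwellHodges1957} study the design of assignments when an experimenter who foresees the next treatment can select the subject. \citet{IchihashiEtAl2026} show that confidential random task assignment lowers the cost of peer monitoring in a static model with wages. \citet{CetemenDilme2026} design dynamic tests for a privately informed agent who can manipulate the evidence. Here nobody knows the adviser's ability, and her only instrument is silence.

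Section~\ref{sec:model} sets out the model, and Section~\ref{sec:assignment} compares announced with concealed assignment. Section~\ref{sec:optimal} derives the record rule. Section~\ref{sec:history} studies which reputations are tested and how fast ability is learned. Section~\ref{sec:conclusion} concludes. The longer proofs and the algebra for the example are in the appendices.

\section{The model}\label{sec:model}

The first two subsections restate what we need from \citet{LL2026}. The third introduces the organization.

\subsection{Advice, implementation, and evidence}

An adviser of ability $\theta\in\{B,G\}$ meets one short-lived worker at each date $t=0,1,\ldots$. Nobody observes $\theta$. Her reputation $p_t$ is the public probability of $G$, with $0<p_0<1$. At each date she releases a project with a warning or withholds it ($\Sact$). Withholding produces no surplus and no evidence. The worker carries out a released project by standard ($\M$) or intensive ($\Hact$) implementation.

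Standard implementation reveals whether the warning was correct, which happens with probability $q_\theta$, where $0<q_B<q_G<1$. Put $d=q_G-q_B$ and $q(p)=q_B+dp$. A confirmation and a disconfirmation lead respectively to
\[
p^+(p)=\frac{pq_G}{q(p)},\qquad p^-(p)=\frac{p(1-q_G)}{1-q(p)}.
\]
Intensive implementation yields an outside assessment with probability $\varepsilon\in[0,1)$ and no evidence otherwise. An assessment is favorable with probability $a_\theta$, where $0<a_B<a_G<1$. We include the limiting case $\varepsilon=0$. Implementation choices and evidence are public, and draws are independent given $\theta$.

A worker is experienced ($k=1$) or not ($k=0$). Her expected surplus is $U_H=1-c_H$ under $\Hact$, and
\[
U_M(p,k)=1-q(p)-c_M-(1-k)b
\]
under $\M$, where $b>0$. With $D=c_H-c_M$, assume $q_B+b<D<q_G$, and define $p_R=(D-b-q_B)/d$ and $p_T=(D-q_B)/d$. Then
\[
U_M(p,0)=U_H+d(p_R-p),\qquad U_M(p,1)=U_H+d(p_T-p).
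\]
Ties go to $\Hact$. Hence both workers choose $\M$ below $p_R$, and both choose $\Hact$ from $p_T$ on. In the \emph{knowledge-sensitive region} $[p_R,p_T)$, only an experienced worker chooses $\M$.

During a standard implementation, and before its outcome, the successor can privately become experienced at a cost of at most $\bar\kappa$. After $\Hact$ or $\Sact$ she is inexperienced.

\subsection{Payoffs and the benchmark}

The adviser maximizes $\E\sum_t\delta^t[u_t+\beta r(p_{t+1})]$, where $u_t$ is project surplus, $r(p)=2p-p^2$, $\beta>0$, and $0<\delta<1$. Define discounted surplus and discounted information by
\[
Y=\E\sum_{t\ge0}\delta^tu_t,\qquad I=\E\sum_{t\ge0}\delta^t(p_{t+1}-p_t)^2 .
\]
Let $\gamma=\beta/(1-\delta)$. Since reputation is a martingale, her objective equals the constant $\gamma r(p_0)$ plus
\begin{equation}\label{eq:WYI}
W=Y-\gamma I.
\end{equation}
We call $W$ her payoff, and normalize continuation payoffs in the same way.

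A state is $s=(p,k)$, where $k$ is the successor's experience. The surplus $u(s,j)$ is $U_M(p,k)$, $U_H$, or $0$ for $j=\M,\Hact,\Sact$. The adviser's current return is
\[
v(s,\M)=U_M(p,k)-\gamma J_M(p),\qquad v(s,\Hact)=U_H-\gamma\varepsilon J_H(p),\qquad v(s,\Sact)=0.
\]
Here $J_M(p)=d^2p^2(1-p)^2/\{q(p)[1-q(p)]\}$ is the posterior variance of a standard outcome, and $J_H(p)\le1$ is that of an assessment. Let $\cP_jf(s)$ be the expectation of $f$ at the next state, in which $k=1$ after $\M$ and $k=0$ otherwise. Write
\[
Q_jf(s)=v(s,j)+\delta\cP_jf(s).
\]

Let $\cA=[p_R,p_T)\times\{1\}$. At a state outside $\cA$, a released project is implemented by $j(s)=\M$ if $p<p_R$ and by $j(s)=\Hact$ otherwise. In the benchmark the successor always gets the project, and the adviser withholds exactly on $\cA$. Her payoff is the unique bounded solution of
\[
\Wl(s)=Q_{j(s)}\Wl(s)\quad(s\notin\cA),\qquad \Wl(p,1)=\delta\Wl(p,0)\quad((p,1)\in\cA).
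\]
We maintain three conditions throughout the paper.

\begin{condition}[Learning pays]\label{c:learn}
$p^-(p_T)<p_R$ and $\bar\kappa<b(1-D)$.
\end{condition}
\begin{condition}[Other projects are worth releasing]\label{c:pos}
$\inf_{s\notin\cA}v(s,j(s))>0$.
\end{condition}
\begin{condition}[The adviser interrupts]\label{c:int}
$Q_\M\Wl<\Wl$ on $\cA$.
\end{condition}

They follow from Conditions 2, 4, and 5 of \citet{LL2026}. Condition~\ref{c:pos} implies that $U_H>0$ and that $\Wl$ is bounded away from zero. Also $\Wl(p,1)=\Wl(p,0)+b$ below $p_R$, and $\Wl(p,1)=\Wl(p,0)$ from $p_T$ on. Therefore
\begin{equation}\label{eq:basic}
\Wl(p,k)\ge\delta\Wl(p,0)\ \text{ everywhere},\qquad Q_\Hact\Wl(s)=\Wl(p,0)>\Wl(s)\ \text{ on }\cA.
\end{equation}
With Condition~\ref{c:int} and the one-step deviation principle, this shows that the benchmark policy is optimal for the adviser when the successor always gets the project.

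\subsection{Assignment schemes}

A date with $s_t\in\cA$ is an \emph{assignment date}. At such a date the organization posts a probability $x_t$, and the adviser then decides whether to release. If she does, the project goes to the experienced successor with probability $x_t$ and to an inexperienced newcomer otherwise. A successor who is passed over leaves. The chosen worker implements as she likes, so the result is $\M$ with probability $x_t$ and $\Hact$ otherwise. At all other dates the successor gets the project.\footnote{At those dates the choice of worker cannot affect implementation. The restriction rules out imposing the cost $b$ at low reputations merely to punish the adviser.}

A \emph{scheme} consists of a rule for $x_t$, to which the organization commits, and a strategy for the adviser. Both may depend on the whole public history and on public randomization. The scheme is \emph{feasible} if the adviser's strategy is optimal after every history. We confine attention to schemes in which, as in the benchmark, successors learn during standard implementations. Lemma~\ref{lem:bounds} checks their incentive to do so in the schemes we construct.

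A scheme is \emph{announced} if $x_t$ is always zero or one, so that the adviser knows whom she will face. The benchmark is the announced scheme with $x_t\equiv1$. A \emph{trial} is an assignment date with $0<x_t<1$. The organization maximizes $Y+\alpha W$ over feasible schemes, for a given $\alpha\ge0$. The leading case is surplus maximization, $\alpha=0$.

\section{Announced and concealed assignment}\label{sec:assignment}

\subsection{What can the adviser be promised?}

Let $\Wu$ be the adviser's payoff if she could pick the worker herself. It is the unique bounded solution of
\[
\Wu=Q_{j(s)}\Wu\ \text{ outside }\cA,\qquad \Wu=\max\{Q_\M\Wu,Q_\Hact\Wu\}\ \text{ on }\cA.
\]
By \eqref{eq:basic}, $\Wl$ is a subsolution of this equation, so $\Wl\le\Wu$. Given a scheme, write $w_t$ for her continuation payoff when she moves at date $t$.

\begin{lemma}\label{lem:bounds}
In a feasible scheme, $\Wl(s_t)\le w_t\le\Wu(s_t)$ after every history. Conversely, take an assignment rule under which always releasing gives $w_t\ge\Wl(s_t)$ at every history on its path. Completed by a permanent return to the benchmark after any deviation, it is a feasible scheme, and every successor on its path strictly prefers to learn when she can.
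\end{lemma}
\begin{proof}
By withholding exactly on $\cA$, the adviser makes the assignment rule irrelevant and earns $\Wl$. For the upper bound, $\Wu(p,1)\ge\Wu(p,0)\ge0$, so $\Wu\ge Q_j\Wu$ for every $j$ that can occur, including $\Sact$.

For the converse, withholding yields $\delta\Wl(p_t,0)\le\Wl(s_t)\le w_t$, and the benchmark policy is optimal thereafter. A standard implementation takes place at some $p<p_T$. With probability $1-q(p)>1-D$ it leads below $p_R$, where the project is released and goes to the successor, and experience saves $b$. Experience cannot hurt on the other branch, because learning is unobserved. Its expected value thus exceeds $b(1-D)>\bar\kappa$.\footnote{This learning argument is that of \citet{LL2026}. Their Appendix C completes the benchmark after a worker's off-path implementation choice. Workers have no stake in that continuation.}
\end{proof}

\subsection{Why announcing the worker may fail}

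An organization that announces the successor can reward the adviser only by promising newcomers later. The next condition, which we impose only where stated, says that no such promise is enough.

\begin{condition}[Promises cannot buy a certain test]\label{c:conceal}
$Q_\M\Wu<\Wl$ on $\cA$.
\end{condition}

\begin{proposition}\label{prop:announced}
Condition~\ref{c:conceal} holds if and only if no feasible announced scheme, from any initial state, produces a standard implementation in the knowledge-sensitive region.
\end{proposition}
\begin{proof}
When $x_t=1$, releasing yields at most $Q_\M\Wu(s_t)$ and withholding yields at least $\Wl(s_t)$. Under the condition she withholds. If it fails at $s$, start there, assign the successor, and let the adviser pick the worker from then on. Lemma~\ref{lem:bounds} makes this feasible.
\end{proof}

Under Condition~\ref{c:conceal}, announcing a newcomer removes the idle date, but no announced scheme removes the adviser's protection. She is tested only below $p_R$, just as in the benchmark.

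\subsection{Why a lottery can succeed}

For $s=(p,1)\in\cA$, let $\widehat x(p)\in(0,1)$ solve
\[
\widehat x\,Q_\M\Wl(s)+(1-\widehat x)\,Q_\Hact\Wl(s)=\Wl(s).
\]
This is the cutoff in Theorem 4.1 of \citet{LL2026}. If the organization posts $\widehat x(p_t)$ at every assignment date, the payoff from always releasing solves the same equations as $\Wl$. This stationary lottery is therefore feasible. It has no interruptions and produces tests in the knowledge-sensitive region. It need not be optimal, because forgoing a later trial would allow a higher probability of a test today.

\section{The optimal control group}\label{sec:optimal}

\subsection{The continuation problem}

Let $\mu\ge0$ be a weight on the adviser's payoff. Given a function $F(s,\mu)$, put
\[
F_j(s,\mu)=u(s,j)+\mu v(s,j)+\delta\cP_j[F(\cdot,\mu)](s).
\]
Let $N=F_{j(s)}$ outside $\cA$ and $N=\max\{F_\M,F_\Hact\}$ on $\cA$. Consider the equation
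\begin{equation}\label{eq:dual}
F(s,\mu)=\inf_{\nu\ge\mu}\bigl\{N(s,\nu)-(\nu-\mu)\Wl(s)\bigr\}.
\end{equation}
The increase $\nu-\mu$ is the multiplier on the constraint $w_t\ge\Wl(s_t)$. Lemma~\ref{lem:dual} in Appendix~\ref{app:verification} shows that \eqref{eq:dual} has a unique solution for which $F-\mu\Wu$ is bounded.

Define the \emph{index} $\rho(s)$ as the smallest minimizer of $N(s,\nu)-\nu\Wl(s)$ over $\nu\ge0$. By the same lemma it exists, is bounded, and vanishes outside $\cA$. For $s=(p,1)\in\cA$ we write it as $\rho(p)$, and we put
\[
\Delta(p,\mu)=F_\M(s,\mu)-F_\Hact(s,\mu).
\]
The \emph{record} is the running maximum
\[
\mu_{-1}=\alpha,\qquad \mu_t=\max\{\mu_{t-1},\rho(s_t)\}.
\]

\begin{proposition}\label{prop:general}
An optimal scheme exists, and its value is $F(s_0,\alpha)$. A feasible scheme is optimal if and only if, almost surely at every date,
\begin{enumerate}[label=(\alph*),nosep]
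\item the adviser releases the project;
\item at an assignment date, $x_t=1$ if $\Delta(p_t,\mu_t)>0$ and $x_t=0$ if $\Delta(p_t,\mu_t)<0$;
\item $w_t=\Wl(s_t)$ if $\mu_t>\mu_{t-1}$.
\end{enumerate}
\end{proposition}

Under Condition~\ref{c:conceal} the index has a direct meaning. The function $\Delta(p,\cdot)$ is strictly decreasing, and a positive index is its zero. It is the weight on the adviser at which the surplus gained from a test just offsets her loss from it.

\subsection{A path through the example}

Before stating the theorem, we illustrate it with the parameters of \citet{LL2026}:
\begin{equation}\tag{E}\label{eq:E}
\begin{gathered}
q_B=\tfrac35,\quad q_G=\tfrac34,\quad c_M=\tfrac1{10},\quad c_H=\tfrac{19}{25},\quad b=\tfrac1{100},\quad \bar\kappa=\tfrac1{400},\\
\beta=14,\quad\delta=\tfrac7{10},\quad a_B=\tfrac25,\quad a_G=\tfrac35,\quad\varepsilon=\tfrac1{100}.
\end{gathered}
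\end{equation}
The knowledge-sensitive region is $[1/3,2/5)$. Appendix~\ref{app:example} shows that throughout $\cA$,
\[
Q_\M\Wu<0.535<0.536<\Wl .
\]
Thus Condition~\ref{c:conceal} holds, and no announced scheme obtains a test there.

Start from $(5/16,1)$ with $\alpha=0$. A confirmation raises reputation to $25/69$, where the benchmark is interrupted. The optimal scheme instead holds a trial, giving the successor a probability above $10/17$, and the adviser releases. Suppose the successor is drawn and the warning proves wrong. Reputation falls below $1/3$, and testing continues. If a run of confirmations brings the adviser back into the region, the organization compares the index there with $\rho(25/69)$. It holds a second trial if the new index is higher and assigns a newcomer otherwise.

\subsection{The record rule}

Assume Condition~\ref{c:conceal}. For $s=(p,1)\in\cA$, let $w_j(p)$ be the right derivative of $F_j(s,\cdot)$ at $\rho(p)$. It will turn out to be the adviser's payoff when a trial at $p$ results in implementation $j$. Define
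\begin{equation}\label{eq:xstar}
x^*(p)=\frac{w_\Hact(p)-\Wl(s)}{w_\Hact(p)-w_\M(p)}.
\end{equation}
Under the \emph{record rule} the adviser always releases, deviations lead back to the benchmark, and at each assignment date
\[
x_t=\begin{cases}x^*(p_t),&\rho(p_t)>\mu_{t-1},\\0,&\rho(p_t)\le\mu_{t-1}.\end{cases}
\]

\begin{theorem}\label{thm:record}
Suppose Conditions~\ref{c:learn}--\ref{c:conceal} hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\widehat x(p)\le x^*(p)<1$. The record rule is feasible and optimal for every initial state and every $\alpha\ge0$.
\item Almost surely, at each assignment date, every optimal scheme assigns the newcomer if $\rho(p_t)<\mu_{t-1}$. If $\rho(p_t)>\mu_{t-1}$, it holds a trial that gives the adviser exactly $\Wl(s_t)$.
\item Suppose also that $\varepsilon<d(1-\delta)^2$ and $\alpha=0$. Then $\rho>0$ on $\cA$, so the first assignment date is a trial. The record rule gives the adviser her benchmark payoff and maximizes both $Y$ and $I$ over feasible schemes. If it reaches $\cA$ with positive probability, every feasible announced scheme has strictly smaller $Y$ and strictly smaller $I$.
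\end{enumerate}
The parameters in \eqref{eq:E} satisfy all four conditions and the inequality in (iii).
\end{theorem}

The proof is in Appendix~\ref{app:verification}. The reason for the record structure is as follows. A certain newcomer always leaves the adviser's constraint slack, and a certain successor always violates it. Whenever the organization strictly wants a test, it therefore raises the successor's probability until the constraint binds. To raise it further, it gives up later trials, beginning with those that yield the least surplus per unit of loss to the adviser. This remains worthwhile until it has given up every later trial whose index is below the present one.

Part (i) also bounds the size of the control group. \citet[Proposition 5.1]{LL2026} single out the reputations at which the adviser withholds only because knowledge is lost, meaning that she would prefer a test to a one-period delay that preserved it. In our notation this is $Q_\M\Wl(s)>\delta\Wl(s)$.

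\begin{corollary}\label{cor:share}
Under Conditions~\ref{c:learn}--\ref{c:conceal}, $1-x^*(p)<\delta/(1+\delta)<1/2$ at every such reputation.
\end{corollary}
\begin{proof}
Put $z=\Wl(p,0)$. Then $\widehat x=(1-\delta)z/[z-Q_\M\Wl(s)]$ and $Q_\M\Wl(s)>\delta^2z$. Hence $x^*\ge\widehat x>1/(1+\delta)$.
\end{proof}

They verify this inequality at $p=25/69$ in \eqref{eq:E}, which gives the bound $10/17$ quoted above.

\section{Testing and learning over time}\label{sec:history}

\subsection{Which reputations are tested?}

The index is defined through continuation values. When assessments are rare, the optimal policy can be described in terms of reputation itself. The gain from a standard implementation, $d(p_T-p)$, falls with reputation. Its reputational cost rises if $J_M$ does.\footnote{The elasticity of $J_M$ with respect to the odds $p/(1-p)$ is $2-2p-p^+-p^-$. So $J_M$ increases on $[0,p_T]$ whenever $p^+(p_T)\le1/2$. In \eqref{eq:E}, $p^+(p_T)=5/11$.} Both considerations favor testing at low reputations. The first part of the next theorem does not need Condition~\ref{c:conceal}.

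\begin{theorem}\label{thm:ceiling}
Let $\alpha=0$. Fix all primitives except $\varepsilon$, and suppose $J_M$ is nondecreasing on $[0,p_T]$. There are $\bar\varepsilon>0$ and $C<\infty$ such that the following statements hold whenever $0\le\varepsilon\le\bar\varepsilon$ and Conditions~\ref{c:learn}--\ref{c:int} are satisfied.
\begin{enumerate}[label=(\roman*)]
\item In every optimal scheme, almost surely, if $x_t<1$ at an assignment date, then $x_{t'}=0$ at every later assignment date with $p_{t'}>p_t+C\varepsilon$.
\item If Condition~\ref{c:conceal} also holds, then $\rho(p)>\rho(p')$ for all $p,p'$ in the knowledge-sensitive region with $p'>p+C\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rare}. Each use of a control group puts a permanent ceiling on the reputations at which the successor will be assigned. Without assessments, the record rule becomes explicit.

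\begin{corollary}\label{cor:explicit}
Suppose Conditions~\ref{c:learn}--\ref{c:conceal} hold, $\varepsilon=\alpha=0$, and $J_M$ is nondecreasing on $[0,p_T]$. The record rule holds a trial at an assignment date if and only if reputation is lower than at all earlier assignment dates. Moreover,
\[
x^*(p)=\frac{U_H}{\E_p\Bigl[\sum_{t<\tau}\delta^t\{\gamma J_M(p_t)-d(p_T-p_t)\}+\delta^\tau U_H\mathbf 1\{\tau<\infty,\ p_\tau<p\}\Bigr]},
\]
where $(p_t)$ follows repeated standard implementations from $p$, and $\tau=\inf\{t\ge1:p_t\ge p_R\}$.
\end{corollary}
\begin{proof}
The index is positive and strictly decreasing by Theorems~\ref{thm:record}(iii) and~\ref{thm:ceiling}(ii). Intensive implementation is now absorbing, so $w_\Hact=U_H/(1-\delta)$ and $\Wl=w_\Hact-U_H$ on $\cA$. After the successor is drawn at $p$, standard implementation continues until $\tau$. The adviser then receives $w_\Hact-U_H$ if $p_\tau<p$, since a new trial is held, and $w_\Hact$ otherwise. The displayed denominator is therefore $w_\Hact-w_\M$.
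\end{proof}

The numerator is the one project that the adviser would lose by interrupting. The denominator is her expected loss from a test, counting the tests it sets off and a possible further trial. The next result shows that the dependence on history cannot in general be removed.

\begin{corollary}\label{cor:history}
Take \eqref{eq:E} with $\varepsilon$ replaced by any sufficiently small nonnegative number, and start from $(5/16,1)$. No scheme in which $x_t$ depends only on current reputation maximizes surplus.
\end{corollary}
\begin{proof}
All four conditions hold by Appendix~\ref{app:example}. The initial odds are $5/11$, and the region corresponds to odds in $[1/2,2/3)$. A confirmation multiplies the odds by $5/4$ and a disconfirmation by $5/8$. Five disconfirmations followed by eleven confirmations first enter the region at odds $o=\frac{25}{44}(\frac{125}{128})^5\simeq0.505$. Six followed by fourteen first enter at $o'=\frac{625}{512}o\simeq0.616$. By Theorem~\ref{thm:record}, an optimal stationary scheme holds trials at both $o$ and $o'$. But one disconfirmation and three confirmations lead from $o$ to $o'$, where Theorem~\ref{thm:ceiling}(i) then requires the newcomer.
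\end{proof}

\subsection{How fast is ability learned?}

Discounted information puts little weight on distant dates. One might fear that an early test could lift a low-ability adviser far into the protected region and so reduce later testing by more than it added. A comparison along sample paths rules this out.

\begin{proposition}\label{prop:paths}
The benchmark and any scheme without interruptions, started from the same state, can be coupled so that the following holds on every path and under either ability. By each date the scheme has produced at least as many standard implementations, and over the infinite horizon it produces no more intensive ones.

Suppose further that, under $\theta$, the evidence from $\M$ has at least as large a Kullback--Leibler divergence as the evidence from $\Hact$. Then, given $\theta$, the expected log posterior odds in favor of $\theta$ are at least as large under the scheme at every date.
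\end{proposition}
\begin{proof}
We use the stack construction familiar from bandit problems \citep{LattimoreSzepesvari2020}. Given $\theta$, draw an iid list of standard outcomes and an iid list of intensive outcomes, including empty ones. In both processes, the $i$th use of an implementation reads the $i$th entry of its list.

Let $T_n$ and $T_n'$ count the standard implementations among the first $n$ released projects of the benchmark and of the scheme. We claim $T_n'\ge T_n$. If $T_n'>T_n$, the inequality survives one more project. If $T_n'=T_n$, both processes have read the same entries of both lists, so their reputations coincide. The benchmark's next project is standard only if this reputation is below $p_R$, and then the scheme's is too. This proves the claim. The benchmark releases at most $t$ projects in $t$ dates and infinitely many in all, which gives the first assertion.

Let $K_\M\ge K_\Hact\ge0$ be the two divergences. The expected gain in log odds over $t$ dates is $K_\Hact$ times the expected number of projects plus $K_\M-K_\Hact$ times the expected number of standard implementations. Both numbers are at least as large under the scheme.
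\end{proof}

The proposition applies to every optimal scheme. In \eqref{eq:E}, Pinsker's inequality gives $K_\M\ge2d^2=0.045$ under either ability, whereas $K_\Hact=\frac1{500}\log\frac32<0.001$.

\section{Discussion and conclusion}\label{sec:conclusion}

In the benchmark, the adviser gives up a project in order to face an inexperienced worker. An organization can offer her a chance of such a worker and obtain a chance of a test in return. When promises alone cannot induce the test, the offer must be a lottery drawn after she has released the project. The optimal lottery comes with a commitment to hold no further trial unless the index sets a new record.

The analysis relies on that commitment, since the organization would often prefer the successor once the project has been released. It also resolves the adviser's indifference at a trial in favor of release. Optimality is among assignment schemes with continued learning; we have not considered wages, compulsory testing, or changes in the learning technology. Surplus excludes learning costs and is not a complete welfare measure. Finally, the record rule is exact at the parameters of the example, but our ordering of the index by reputation is exact only without assessments. The constants in Theorem~\ref{thm:ceiling} are too crude to give that ordering at $\varepsilon=1/100$.

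\appendix
\section{Verification of the optimal scheme}\label{app:verification}

Put $Y_H=U_H/(1-\delta)$ and $\Yu=(U_H+d\,p_T)/(1-\delta)$. The surplus of every implementation that a worker chooses lies between $U_H$ and $U_H+d\,p_T$. In particular $\Wu\le\Yu$.

\subsection{The recursion and the index}

\begin{lemma}\label{lem:dual}
Equation \eqref{eq:dual} has a unique solution with $F-\mu\Wu$ bounded, and $Y_H\le F-\mu\Wu\le\Yu$. The functions $F(s,\cdot)$ and $F_j(s,\cdot)$ are convex, with slopes in $[\Wl(s),\Wu(s)]$ and $[Q_j\Wl(s),Q_j\Wu(s)]$ respectively. The index is zero outside $\cA$, and on $\cA$
\begin{equation}\label{eq:rhobound}
\rho(p)\le\frac{\Yu-Y_H}{(1-\delta)\Wl(p,0)}.
\end{equation}
The infimum in \eqref{eq:dual} is attained at $\nu=\max\{\mu,\rho(s)\}$.
\end{lemma}
\begin{proof}
Let $\mathcal TF$ be the right side of \eqref{eq:dual}. Taking $\nu=\mu$ for the upper bound and using $\Wl\le\Wu$ for the lower bound gives
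\[
\inf_\nu\{N(s,\nu)-\nu\Wu(s)\}\le\mathcal TF(s,\mu)-\mu\Wu(s)\le N(s,\mu)-\mu\Wu(s).
\]
By the equation for $\Wu$, if $F-\mu\Wu$ is bounded then so is $N-\mu\Wu$, and if the former lies in $[Y_H,\Yu]$ then so does the latter. Thus $\mathcal T$ maps the functions with $F-\mu\Wu$ bounded into themselves. It is a contraction of modulus $\delta$ in the uniform metric.

Consider those $F$ for which $F-\mu\Wu\in[Y_H,\Yu]$ and $F-\mu\Wl$ is convex and nondecreasing in $\mu$. This set is closed and contains $Y_H+\mu\Wu$. It is invariant, because the infimum of a convex function over $[\mu,\infty)$ is convex and nondecreasing in $\mu$. So it contains the fixed point. Convexity and $F\le\Yu+\mu\Wu$ bound the slopes of $F$ above by $\Wu$. The bounds on the slopes of $F_j$ follow.

Outside $\cA$, the slopes of $N$ are at least $Q_{j(s)}\Wl=\Wl$, so $\rho=0$. On $\cA$, $N(s,0)\le\Yu$, while \eqref{eq:basic} gives
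\[
N(s,\nu)-\nu\Wl(s)\ge F_\Hact(s,\nu)-\nu\Wl(s)\ge Y_H+\nu(1-\delta)\Wl(p,0).
\]
Hence a smallest minimizer exists and satisfies \eqref{eq:rhobound}. The last claim follows from convexity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\emph{An upper bound.} Take a feasible scheme, and let $j_t\in\{\M,\Hact,\Sact\}$ be what happens at date $t$. By Lemma~\ref{lem:dual},
\[
F(s_t,\mu_{t-1})=N(s_t,\mu_t)-(\mu_t-\mu_{t-1})\Wl(s_t).
\]
By definition,
\[
\E F_{j_t}(s_t,\mu_t)=\E[u(s_t,j_t)+\mu_tv(s_t,j_t)+\delta F(s_{t+1},\mu_t)].
\]
The records are bounded, and $\mu_t$ is known when the adviser moves at $t$. Changing the order of summation therefore gives
\[
\E\sum_t\delta^t\mu_tv(s_t,j_t)=\alpha W+\E\sum_t\delta^t(\mu_t-\mu_{t-1})w_t .
\]
Combining the three displays and telescoping yields
\begin{equation}\label{eq:gap}
F(s_0,\alpha)-(Y+\alpha W)=\E\sum_t\delta^t\Bigl\{\bigl[N-F_{j_t}\bigr](s_t,\mu_t)+(\mu_t-\mu_{t-1})\bigl[w_t-\Wl(s_t)\bigr]\Bigr\}.
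\end{equation}
The second term is nonnegative by Lemma~\ref{lem:bounds}. The first is nonnegative after a release. It is strictly positive after withholding, because at every state $s=(p,k)$,
\[
N(s,\mu)\ge F((p,0),\mu)>\delta F((p,0),\mu)=F_\Sact(s,\mu).
\]
Thus $Y+\alpha W\le F(s_0,\alpha)$, with equality exactly when (a)--(c) hold.

\emph{Attainment.} For a convex function $f$, let $\partial f(\mu)$ be the interval between its one-sided derivatives, reduced to the right derivative at $\mu=0$. By Lemma~\ref{lem:dual}, $F(s,\cdot)$ has slope $\Wl(s)$ below $\rho(s)$ and equals $N(s,\cdot)$ from $\rho(s)$ on. If $\rho(s)>0$, then $\Wl(s)\in\partial N(s,\rho(s))$. Hence every $w\in\partial F(s_t,\mu_{t-1})$ belongs to $\partial N(s_t,\mu_t)$ and satisfies $w\ge\Wl(s_t)$, with equality if $\mu_t>\mu_{t-1}$.

Start with any promise $w\in\partial F(s_0,\alpha)$, and proceed recursively. A promise in $\partial N(s_t,\mu_t)$ is a convex combination of elements of $\partial F_j(s_t,\mu_t)$, taken over the implementations $j$ that attain $N$. At an assignment date, let $x_t$ be the weight on $\M$. Each element of $\partial F_j(s_t,\mu_t)$ equals $v(s_t,j)$ plus $\delta$ times an expectation of elements of $\partial F(s_{t+1},\mu_t)$, over finitely many outcomes. Use these elements as the next promises.

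The promises are bounded and satisfy the adviser's payoff recursion. They are therefore her continuation payoffs from always releasing. Lemma~\ref{lem:bounds} gives a feasible scheme, which satisfies (a)--(c) by construction.\qed

\subsection{The surplus from a test}

\begin{lemma}\label{lem:positive}
If $\varepsilon<d(1-\delta)^2$, then $\Delta(p,0)>0$ throughout the knowledge-sensitive region.
\end{lemma}
\begin{proof}
Let $s=(p,1)\in\cA$. We have $F(\cdot,0)\ge Y_H$. Since $p^-<p_R$, also $F((p^-,1),0)\ge Y_H+d(p_T-p^-)$. Using $p(1-p_T)\le p_T(1-p)$,
\[
[1-q(p)](p_T-p^-)=p_T(1-p)(1-q_B)-p(1-p_T)(1-q_G)\ge d\,p_T(1-p).
\]
It follows that $F_\M(s,0)-Y_H\ge\delta d^2p_T(1-p)$.

Surplus at date $t$ never exceeds $U_H+d\,p_T(1-p_t)$, and reputation is a martingale. Proposition~\ref{prop:general} therefore gives $F((p',0),0)\le Y_H+d\,p_T(1-p')/(1-\delta)$ for all $p'$. Now $F_\Hact(s,0)=F((p,0),0)$. Separating the event of no assessment in its recursion, we obtain
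\[
(1-\delta+\delta\varepsilon)[F_\Hact(s,0)-Y_H]\le\frac{\delta\varepsilon d\,p_T(1-p)}{1-\delta}.
\]
Hence $F_\Hact(s,0)-Y_H\le\delta\varepsilon d\,p_T(1-p)/(1-\delta)^2<\delta d^2p_T(1-p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:record}}

Fix $s=(p,1)\in\cA$. By Lemma~\ref{lem:dual} and Condition~\ref{c:conceal}, $F_\M(s,\mu)-\mu\Wl(s)$ is strictly decreasing in $\mu$. By \eqref{eq:basic}, $F_\Hact(s,\mu)-\mu\Wl(s)$ is strictly increasing. The index minimizes their maximum. So $\Delta(p,\cdot)$ is strictly decreasing, and $\rho(p)$ is its zero if $\Delta(p,0)>0$. Otherwise $\rho(p)=0$. In both cases $F(s,\cdot)=F_\Hact(s,\cdot)$ on $[\rho(p),\infty)$.

(i) The slope bounds give
\[
Q_\M\Wl(s)\le w_\M(p)<\Wl(s)<Q_\Hact\Wl(s)\le w_\Hact(p).
\]
Thus $0<x^*<1$. The ratio \eqref{eq:xstar} increases in both $w_\M$ and $w_\Hact$ over this range, so $x^*\ge\widehat x$.

Let $w^\mu(s)$ be the right derivative of $F(s,\cdot)$ at $\mu$. Outside $\cA$ we have $w^\mu=Q_{j(s)}w^\mu$. On $\cA$ we have $w^\mu=Q_\Hact w^\mu$ if $\mu\ge\rho(p)$. If instead $\mu<\rho(p)$, then by \eqref{eq:xstar},
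\[
w^\mu(s)=\Wl(s)=x^*(p)\,Q_\M w^{\rho(p)}(s)+[1-x^*(p)]\,Q_\Hact w^{\rho(p)}(s).
\]
These are the adviser's payoff equations under the record rule, and $w^\mu$ is bounded. Hence $w_t=w^{\mu_{t-1}}(s_t)\ge\Wl(s_t)$, and the rule is feasible. It satisfies (a) and (c) of Proposition~\ref{prop:general}. It satisfies (b) because $\Delta(p_t,\mu_t)$ is zero at a trial and nonpositive at every other assignment date.

(ii) If $\rho(p_t)<\mu_{t-1}$, then $\Delta(p_t,\mu_t)<0$, and (b) gives $x_t=0$. If $\rho(p_t)>\mu_{t-1}$, then by (a) and (c) the adviser releases and $w_t=\Wl(s_t)$. But $x_t=1$ would give $w_t\le Q_\M\Wu(s_t)<\Wl(s_t)$, and $x_t=0$ would give $w_t\ge Q_\Hact\Wl(s_t)>\Wl(s_t)$.

(iii) Lemma~\ref{lem:positive} gives $\rho>0$ on $\cA$. The record rule agrees with the benchmark until the first assignment date, at which the adviser receives $\Wl$. Her initial payoff is therefore $\Wl(s_0)$. Let $Y^*$ and $I^*$ be the rule's surplus and information. Every feasible scheme has $Y\le Y^*$ and $W\ge\Wl(s_0)$, so by \eqref{eq:WYI},
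\[
\gamma I=Y-W\le Y^*-\Wl(s_0)=\gamma I^*.
\]
Suppose the rule reaches $\cA$ with positive probability. A feasible announced scheme then either withholds with positive probability or violates (ii) at its first assignment date. It has $Y<Y^*$, and the same display gives $I<I^*$.

In \eqref{eq:E}, $d(1-\delta)^2=0.0135>\varepsilon$. Appendix~\ref{app:example} verifies the four conditions.\qed

\section{Rare assessments}\label{app:rare}

This appendix proves Theorem~\ref{thm:ceiling}. We may assume $U_H>0$, since otherwise Condition~\ref{c:pos} fails. Put
\[
R=\frac{2(\Yu-Y_H)}{(1-\delta)U_H},\qquad \eta=\frac{2(1+R)(\gamma+\Yu)}{1-\delta}\,\varepsilon,\qquad C=\frac{4(1+R)(\gamma+\Yu)}{d(1-\delta)^2}.
\]
Choose $\bar\varepsilon>0$ so that $\varepsilon\le\bar\varepsilon$ implies
\[
\gamma\varepsilon\le U_H/2,\qquad\varepsilon<d(1-\delta)^2,\qquad2\eta\le(1-\delta)U_H.
\]
Then $\Wl(p,0)\ge U_H/2$ for $p\ge p_R$, and \eqref{eq:rhobound} gives $\bar\rho:=\sup\rho\le R$.

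Each of $\Wl$, $\Wu$, and $F(\cdot,\mu)/(1+\mu)$ takes values in $[0,\Yu]$. At a state $(p,0)$ with $p\ge p_R$, each satisfies a recursion whose current return is within $\gamma\varepsilon$ of $U_H$ and whose state is unchanged with probability at least $1-\varepsilon$. Each is therefore within $\varepsilon(\gamma+\Yu)/(1-\delta)$ of $Y_H$ at such states. We use two consequences. The values $\Wl(p,0)$ and $\Wu(p,0)$ are within $\eta/2$ of $Y_H$. And as $p$ ranges over $[p_R,1]$, both $R\,\Wl(p,0)$ and $F((p,0),\mu)$, for fixed $\mu\le R$, vary by at most $\eta$.

\begin{lemma}\label{lem:weight}
$\Delta(p,\mu)$ is decreasing in $\mu$.
\end{lemma}
\begin{proof}
Let $z=\sup(\Wu-\Wl)$. Outside $\cA$, $\Wu-\Wl\le\delta z$. On $\cA$, Condition~\ref{c:int} gives $Q_\M\Wu-\Wl\le\delta z$, while $Q_\Hact\Wu-\Wl=\Wu(p,0)-\delta\Wl(p,0)\le U_H+\eta$. Hence $z\le U_H+\eta$. Since $\delta(U_H+\eta)\le U_H-\eta\le(1-\delta)\Wl(p,0)$, on $\cA$ we have
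\[
Q_\M\Wu(s)<\delta\Wl(p,0)+\delta z\le\Wl(p,0)=Q_\Hact\Wl(s).
\]
The slope bounds in Lemma~\ref{lem:dual} complete the proof.
\end{proof}

Continuation values can jump at the workers' thresholds and at beliefs that lead to them, so we cannot differentiate in $p$. We bound the largest possible increase instead.

\begin{lemma}\label{lem:belief}
For $p_R\le p\le p'<p_T$ and $0\le\mu\le\bar\rho$,
\[
\Delta(p,\mu)-\Delta(p',\mu)\ge d(p'-p-C\varepsilon).
\]
\end{lemma}
\begin{proof}
In this proof the argument $p$ stands for the state $(p,1)$. Let
\[
\omega=\sup\{F(p',\mu)-F(p,\mu):0\le p\le p'\le1,\ 0\le\mu\le\bar\rho\}\in[0,\infty).
\]
The functions $q$, $p^+$, and $p^-$ are increasing, and $p^-\le p^+$. Standard outcomes at $p\le p'$ can thus be coupled so that the posteriors keep their order. The current return $(1+\mu)U_M(p,1)-\mu\gamma J_M(p)$ falls at rate at least $d$ on $[0,p_T]$. Consequently,
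\begin{equation}\label{eq:couple}
F_\M(p',\mu)-F_\M(p,\mu)\le\delta\omega-d(p'-p)\qquad(p\le p'<p_T).
\end{equation}

We need two facts about the knowledge-sensitive region. Both use that $F_\Hact-\mu\Wl$ is strictly increasing in $\mu$ there. First, \eqref{eq:dual} gives $F\ge F_\Hact$. Second,
\begin{equation}\label{eq:somewhere}
\sup_{\tilde p\in[p_R,p_T)}\Delta(\tilde p,\mu)\ge0\qquad(0\le\mu\le\bar\rho).
\end{equation}
Indeed, if $\mu<\rho(\tilde p)$, then $N-\nu\Wl$ is larger at $\nu=\mu$ than at $\nu=\rho(\tilde p)$. This is impossible if $N=F_\Hact$ at $\mu$, so $\Delta(\tilde p,\mu)>0$. That proves \eqref{eq:somewhere} for $\mu<\bar\rho$. The uniform slope bounds extend it to $\mu=\bar\rho>0$, and Lemma~\ref{lem:positive} covers $\bar\rho=0$.

Now take any $p\le p'$ and bound $F(p',\mu)-F(p,\mu)$ in four cases.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item If $p'<p_R$, then $F=F_\M$ at both beliefs, and \eqref{eq:couple} gives the bound $\delta\omega$.
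\item If $p\ge p_R$ and $p'\ge p_T$, then $F(p,\mu)\ge F_\Hact(p,\mu)$ and $F(p',\mu)=F_\Hact(p',\mu)$. The bound is $\eta$.
\item If both beliefs are in $[p_R,p_T)$, use $\nu=\max\{\mu,\rho(p)\}$ in \eqref{eq:dual} at both. This is exact at $p$ and gives an upper bound at $p'$. The term $N$ increases by at most $\delta\omega+\eta$, and $(\nu-\mu)\Wl$ changes by at most $\eta$. The bound is $\delta\omega+2\eta$.
\item If $p<p_R\le p'$, then $F(p,\mu)=F_\M(p,\mu)$. For every $\tilde p\in[p_R,p_T)$,
\[
F_\Hact(p',\mu)\le F_\M(\tilde p,\mu)-\Delta(\tilde p,\mu)+\eta\le F(p,\mu)+\delta\omega+\eta-\Delta(\tilde p,\mu).
\]
By \eqref{eq:somewhere}, $F_\Hact(p',\mu)\le F(p,\mu)+\delta\omega+\eta$. If $p'<p_T$, then $F_\M(p',\mu)$ obeys the same bound by \eqref{eq:couple}. Since $F\le N$, the bound is $\delta\omega+\eta$.
\end{enumerate}
Thus $\omega\le\delta\omega+2\eta$, and so $\delta\omega+\eta\le2\eta/(1-\delta)=dC\varepsilon$. The lemma follows from \eqref{eq:couple} and the bound $\eta$ on the variation of $F_\Hact$.
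\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
With $\alpha=0$, all records lie in $[0,\bar\rho]$. If $x_t<1$, Proposition~\ref{prop:general} gives $\Delta(p_t,\mu_t)\le0$. For a later assignment date with $p_{t'}>p_t+C\varepsilon$, the two lemmas give
\[
\Delta(p_{t'},\mu_{t'})<\Delta(p_t,\mu_{t'})\le\Delta(p_t,\mu_t)\le0,
\]
so $x_{t'}=0$. Under Condition~\ref{c:conceal}, Lemma~\ref{lem:positive} makes each index the zero of a strictly decreasing function $\Delta(p,\cdot)$. For $p'>p+C\varepsilon$ we have $\Delta(p,\rho(p'))>\Delta(p',\rho(p'))=0$. Hence $\rho(p)>\rho(p')$.
\end{proof}

\section{Algebra for the example}\label{app:example}

We verify Conditions~\ref{c:learn}--\ref{c:conceal} at \eqref{eq:E}, allowing any $\varepsilon\in[0,1/100]$. Condition~\ref{c:learn} holds because $p^-(2/5)=5/17<1/3$ and $1/400<17/5000$. Write
\[
m(p)=v((p,1),\M)=\frac3{10}-\frac{3p}{20}-e(p),\qquad e(p)=\frac{140\,p^2(1-p)^2}{32-4p-3p^2}.
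\]
On $[0,2/5]$ the function $e$ increases, so $m$ decreases. We have $m(2/7)=1/15$ and $m(1/3)=31/1404>b$. With $y=p(1-p)\le1/4$, we also have $J_H=y^2/(6+y)\le1/100$, so $v(s,\Hact)\ge353/1500$. This proves Condition~\ref{c:pos}. Since $\Wl\ge0$, it follows that on $\cA$,
\begin{equation}\label{eq:lower}
\Wl(p,1)=\delta\Wl(p,0)\ge\frac7{10}\cdot\frac{353/1500}{1-\delta(1-\varepsilon)}\ge\frac7{10}\cdot\frac{353/1500}{307/1000}>0.536 .
\end{equation}

To bound $\Wu$, write $[z]_+=\max\{z,0\}$ and define, for both values of $k$,
\[
\phi(p)=\begin{cases}\frac35+2\left[\frac5{21}-p\right]_+,&p<\frac13,\\[2pt] \frac45,&p\ge\frac13.\end{cases}
\]
We show that $\phi$ is a supersolution of the equation for $\Wu$. An assessment at $p\ge1/3$ leaves reputation at least $1/4$, where $\phi\le4/5$. So $Q_\Hact\phi\le\frac6{25}+\frac7{10}\cdot\frac45=\frac45$ at these beliefs. It remains to bound $m+\delta\cP_\M\phi$, which is at least $Q_\M\phi$ for both $k$, on four intervals. We use $p^+(2/7)=1/3$, $p^-(2/7)=1/5$, and $p^-(1/3)=5/21$.

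On $[0,5/21]$, the martingale property gives
\[
\cP_\M\phi=\phi+2q(p)\left[p^+-\tfrac5{21}\right]_+=\phi+\tfrac{10}7\left[p-\tfrac15\right]_+ .
\]
Here $e(p)\ge\frac{35}8(\frac{16}{21})^2p^2\ge\frac52p^2$, so
\[
\phi-m-\delta\cP_\M\phi\ge\frac4{175}-\frac{9p}{20}+\frac{5p^2}2-\left[p-\frac15\right]_+ .
\]
The quadratic part has negative discriminant, so the right side is positive for $p\le1/5$. On $[1/5,5/21]$ it decreases, and at $5/21$ it exceeds $0.019$.

On $[5/21,2/7)$, $\phi=3/5$, and $\cP_\M\phi=\frac35+2[1-q(p)][\frac5{21}-p^-]_+$ is nonincreasing. The inequality at $5/21$ therefore extends to this interval.

On $[2/7,1/3)$, $q\le13/20$ and $\phi(p^-)\le71/105$. Hence
\[
m+\delta\cP_\M\phi\le\frac1{15}+\frac7{10}\left(\frac{13}{20}\cdot\frac45+\frac7{20}\cdot\frac{71}{105}\right)=\frac{1789}{3000}<\frac35 .
\]

On $[1/3,2/5)$, $q\le33/50$ and $\phi(p^-)=3/5$. Hence
\[
m+\delta\cP_\M\phi\le\frac{31}{1404}+\frac7{10}\left(\frac{33}{50}\cdot\frac45+\frac{17}{50}\cdot\frac35\right)<0.535<\frac45 .
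\]

Thus $\Wu\le\phi$. The last display and \eqref{eq:lower} give $Q_\M\Wu<0.535<\Wl$ on $\cA$. This is Condition~\ref{c:conceal}. It implies Condition~\ref{c:int}, because $\Wl\le\Wu$ follows from Condition~\ref{c:pos} alone.

\end{document}
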